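# Using level crossings to bound the runtime of oracle-based WalkSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic local search solver for the Boolean satisfiability problem (SAT) can be guided by an oracle, that is, by a distribution over assignments that biases its moves. Kramer, Boes and Eisert proved that a moderately accurate oracle makes WalkSAT efficient on a family of otherwise hard formulas. The expected runtime is $O(n^2)$ if each of the $n$ variables is predicted correctly with probability at least $2/3$, and $O(n)$ for any fixed higher accuracy. We give a short proof that counts how often the solver moves between consecutive Hamming weights. Both bounds follow from the single recursion $D_{h+1}\le 1+rD_h$. The proof needs no comparison chain, hitting-time formula, potential function or drift theorem.

## I. Introduction

Local search solves a SAT instance by repairing one violated clause at a time. Machine learning can steer these repairs, which raises the question of how accurate the learned advice has to be. Kramer, Boes and Eisert [KBE23] study this question for an oracle-based version of WalkSAT on a hard formula from Ref. [ST13]. Their main theorem, Theorem II.4 of that work, says that accuracy $2/3$ per variable gives quadratic expected time and that higher accuracy gives linear expected time.

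This work reproves that theorem by sorting the steps of a run according to the Hamming weight at which they are taken. The expected counts at neighboring weights satisfy two elementary inequalities, and the runtime is the sum of these counts. Sec. II fixes the setting and Sec. III states the result. Appendix A contains the whole proof. Appendix B collects further consequences, none of which is needed for the theorem.

### A. Contributions

- We prove Theorem II.4 of Ref. [KBE23] from linearity of expectation and a geometric sum. One argument covers the linear and quadratic regimes, unequal accuracies, every initialization and every rule for selecting clauses.
- We recover from the same count the explicit constants of Theorem A.1 of Ref. [KBE23] and the general criterion of its Theorem A.2.
- We reverse the count to obtain matching lower bounds for equal accuracies.

### B. Related work

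*a. Comparison with a random walk:* Tracking the Hamming distance to a solution is the idea behind Refs. [Pap91, Sch99], and we use it too. The only earlier proof of the present theorem that we know is that of Ref. [KBE23], which has four stages. It dominates the distance by a Markov chain with an absorbing and a reflecting barrier. It imports a closed formula for the absorption time from Ref. [ES00]. It averages this formula over a binomial initial state, separately in the two regimes. Finally, it passes to unequal accuracies by a second domination. We keep its observation about the odds of a single flip and need none of the four stages.

*b. Drift analysis:* The standard way to shorten such arguments is the additive drift theorem [HY01], which is proved by telescoping a potential up to a truncated stopping time and passing to the limit. Refs. [GKK18] and [Köt24, Sec. 4] treat the 2-SAT walk with this theorem, and Ref. [GHJ26] applies drift to WalkSAT on 3-CNF formulas. The present theorem also follows this way, with a linear potential above accuracy $2/3$ and a quadratic one at $2/3$. Drift bounds for general finite state spaces are given in Ref. [KK18]. Counting crossings removes both the choice of a potential and the stopping argument, and no other result is cited in their place.

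*c. Level crossings:* The counting idea is classical. The numbers of crossings of successive levels by a simple random walk form a branching process, as observed by Harris [Har52] and Dwass [Dwa75]. Our recursion is an inequality version of the equation for the mean of such a process with immigration. It is also akin to the balance equations of a birth-and-death chain. We claim no new fact about random walks. Our point is that this inequality applies directly to the solver, whose Hamming weight need not be a Markov chain, and that it alone gives the theorem.

## II. Methods

### A. SAT and the hard instance

A clause is a disjunction of literals $x_i$ or $\bar x_i$, and a CNF formula is a conjunction of clauses. An assignment $x\in\{0,1\}^n$ *violates* a clause if it makes all of its literals false. We write $[n]=\{1,\dots,n\}$. For $n\ge 6$, the instance of Ref. [ST13, Ch. 5.7] is

$$
\phi_{\mathrm{hard}}(n)=(\bar x_1\vee\bar x_2\vee\bar x_3)\wedge(\bar x_4\vee\bar x_5\vee\bar x_6)\wedge\bigwedge_{\substack{i,j,k\in[n]\text{ distinct}\\ j>k}}(\bar x_i\vee x_j\vee x_k).
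$$

Our upper bounds use only that each clause has three variables, at least one of them negated.

### B. Oracle-based WalkSAT

The oracle $O_{\{q_1,\dots,q_n\}}$ sets each $x_i$ to $0$ with probability $q_i$, independently. The *weight* of a variable in an assignment $x$ is the probability that the oracle gives it the opposite value:

$$
w_i(x)=\begin{cases}q_i & \text{if } x_i=1,\\ 1-q_i & \text{if } x_i=0.\end{cases}
$$

The solver is Algorithm 2 of Ref. [KBE23], which in this notation reads as follows.

**Algorithm 1 (oracle-based WalkSAT).** Draw $x$ from the oracle. As long as $x$ violates a clause, perform the following *step*:

1. Select a violated clause at random.
2. Choose one of its variables with probability proportional to its weight, and flip it.

Let $T\in\{0,1,2,\dots\}\cup\{\infty\}$ be the number of steps. Throughout, we put

$$
q=\min_{i\in[n]}q_i,\qquad r=\frac{2(1-q)}{q}.
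$$

Thus $r=1$ for $q=2/3$, and $r<1$ for $q>2/3$.

## III. Main result

The following is Theorem II.4 of Ref. [KBE23], with explicit constants.

**Theorem III.1.** *Run Algorithm 1 on $\phi_{\mathrm{hard}}(n)$ with an oracle $O_{\{q_1,\dots,q_n\}}$ such that $q\ge 2/3$. Then*

$$
\mathbb E[T]\;\le\;2n\,(1+r+\dots+r^{n-1})\;\le\;
\begin{cases}
2n^2 & \text{if } q=\tfrac23,\\[4pt]
\dfrac{2q}{3q-2}\,n & \text{if } q>\tfrac23.
\end{cases}
$$

The proof in Appendix A rests on two observations about the number of ones in the assignment. A step is at most $r$ times as likely to raise this number as to lower it. Moreover, the solver cannot repeat a descent without first climbing back up.

As in Ref. [KBE23], the constant in the linear bound depends on $q$. Appendix B 3 shows that this is unavoidable.

## IV. Conclusion and future work

Counting crossings exhibits the linear and quadratic bounds as one geometric sum. The accuracy $2/3$ is the point where its ratio equals one, because there one helpful flip weighs as much as two harmful ones. The argument does require that a step change at most one variable. It would be interesting to find an equally short count for the oracle-based Moser–Tardos algorithm, whose steps can cross several levels at once.

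## Appendix A: Proof of Theorem III.1

*Proof.* Call the number of ones in an assignment its *level*. Each step moves one level up or down. Let $U_h,D_h\in[0,\infty]$ be the expected numbers of steps $h\to h+1$ and $h\to h-1$, respectively, in the whole run. The all-zero assignment satisfies the formula, so $U_0=D_0=0$.

A violated clause contains a variable equal to $1$, since it has a negated literal. This variable has weight at least $q$. The clause has at most two variables equal to $0$, of total weight at most $2(1-q)=rq$. So, whatever the past and the selected clause, going up is at most $r$ times as likely as going down. Therefore

$$
U_h=\sum_{t\ge1}\Pr(\text{step } t \text{ is } h\to h+1)\;\le\; r\sum_{t\ge1}\Pr(\text{step } t \text{ is } h\to h-1)=rD_h. \tag{A1}
$$

In every run, finite or infinite, there is a step $h\to h+1$ between any two steps $h+1\to h$. Therefore

$$
D_{h+1}\le 1+U_h\le 1+rD_h. \tag{A2}
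$$

By induction from $D_0=0$, we get $D_h\le 1+r+\dots+r^{h-1}$. Since $r\le1$,

$$
\mathbb E[T]=\sum_{h=1}^n(U_h+D_h)\le 2\sum_{h=1}^nD_h\le 2n\,(1+r+\dots+r^{n-1}).
$$

The geometric sum equals $n$ if $q=2/3$, and is at most $1/(1-r)=q/(3q-2)$ if $q>2/3$. $\qquad\blacksquare$

Termination is not assumed here. All sums have nonnegative terms, and the induction shows that they are finite.

## Appendix B: Further consequences of the count

### 1. Explicit constants

Theorem A.1 of Ref. [KBE23] states sharper constants for equal accuracies. They follow, for unequal accuracies as well, by keeping track of the initial level.

**Proposition B.1.** *In the setting of Theorem III.1, $\mathbb E[T]\le n(5n-2)/9$. If $q>2/3$, then also*

$$
\mathbb E[T]\le\frac{(2-q)(1-q)}{3q-2}\,n.
$$

*Proof.* Condition on the initial assignment $x$, and let $s$ be its level. Appendix A applies unchanged to the conditional counts. If $h\ge s$, even the first step $h+1\to h$ must be preceded by a step $h\to h+1$. Hence (A2) improves to

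$$
D_{h+1}\le \mathbf 1[h<s]+rD_h. \tag{B1}
$$

For $r<1$, summing over $0\le h<n$ gives $\sum_hD_h\le s/(1-r)$. By (A1),

$$
\mathbb E[T\mid x]\le\frac{1+r}{1-r}\,s=\frac{2-q}{3q-2}\,s.
$$

The linear bound follows from $\mathbb E[s]\le(1-q)n$.

For $r\le1$, Eqs. (A1) and (B1) give $U_h\le D_h\le\min(h,s)$. As $U_n=0$,

$$
\mathbb E[T\mid x]\le2\sum_{h=1}^n\min(h,s)-s=n^2-(n-s)^2.
$$

The quadratic bound follows from

$$
\mathbb E[(n-s)^2]=\sum_iq_i+\sum_{i\ne j}q_iq_j\ge\frac{4n^2+2n}{9}.\qquad\blacksquare
$$

### 2. Other solvers and formulas

The next statement is a quantitative form of Theorem A.2 of Ref. [KBE23].

**Proposition B.2.** *Let $x^*$ satisfy a CNF formula on $n$ variables. Consider a solver that changes at most one variable per step and stops at any satisfying assignment. Suppose that each step, given the past, reduces the Hamming distance to $x^*$ with probability at least $p\ge1/2$. Then $\mathbb E[T]\le2n^2$. If $p>1/2$, then also $\mathbb E[T]\le n/(2p-1)$.*

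*Proof.* Take the distance to $x^*$ as the level, and replace $r$ by $(1-p)/p$. A step goes up with probability at most $1-p=rp$, so (A1) holds. Steps that keep the level fixed do not affect (A2). Each step goes down with probability at least $p$, so summing over time gives

$$
p\,\mathbb E[T]\le\sum_{h=1}^nD_h\le n(1+r+\dots+r^{n-1}).
$$

The geometric sum is at most $n$, and at most $p/(2p-1)$ if $p>1/2$. $\qquad\blacksquare$

### 3. Matching lower bounds

We return to $\phi_{\mathrm{hard}}(n)$ and $r=2(1-q)/q$, and write $S_n=\sum_{j=0}^{n-1}(n-j)r^j$.

**Proposition B.3.** *Let $q_1=\dots=q_n=q\in[1/2,1)$, and let Algorithm 1 select uniformly among the violated clauses of $\phi_{\mathrm{hard}}(n)$. Then*

$$
e^{-6}(1-q)\,S_{n-1}\;\le\;\mathbb E[T]\;\le\;(1+r)\,S_n.
$$

*Proof.* Eqs. (A1) and (A2) do not use $r\le1$. They give the upper bound, so the run terminates almost surely.

At a level $1\le h\le n-2$, the number of violated clauses of the form $(\bar x_i\vee x_j\vee x_k)$ is

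$$
N_h=h\binom{n-h}{2}\ge h(n-h-1)\ge n-2.
$$

Each of them, if selected, leads up with probability $r/(1+r)$. At most two other clauses are violated, and they lead down. Since $r\le2$, the ratio of the probabilities of going up and going down is at least

$$
\frac{rN_h}{N_h+2(1+r)}\ge\rho:=\frac{r}{1+6/(n-2)}.
$$

Summing over time gives $U_h\ge\rho D_h$ for $0\le h\le n-2$. Note that $\rho^j\ge e^{-6}r^j$ for $0\le j\le n-2$.

At levels $n-1$ and $n$, one of the two all-negative clauses is violated. The run therefore ends at level $0$. Conditioned on an initial assignment $x$ of level $s$, the alternation of crossings now gives the equality $D_{h+1}=\mathbf 1[h<s]+U_h$. By induction, $D_h\ge\sum_{i=1}^{\min(h,s)}\rho^{h-i}$ for $1\le h\le n-1$. Summing over $h$ yields

$$
\mathbb E[T\mid x]\ge\sum_{j=0}^{n-2}\rho^j\min(s,n-1-j)\ge e^{-6}\,\frac sn\,S_{n-1},
$$

where we used $\min(a,b)\ge ab/n$ for $a,b\in[0,n]$. Finally, $\mathbb E[s]=(1-q)n$. $\qquad\blacksquare$

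For fixed $q\in[1/2,1)$, the expected runtime is thus $\Theta(n)$ above $2/3$, $\Theta(n^2)$ at $2/3$, and $\Theta(r^n)$ below $2/3$. Since $S_{n-1}\to n(n-1)/2$ as $q\downarrow2/3$, no linear bound holds with a constant independent of $q$.
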